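# Exact Policies and Irrational Break-Even Costs for the Homogeneous Selective Labels Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal policy for the discounted homogeneous selective labels problem is defined by an infinite recursion, which is truncated in practice. This paper asks whether the policy can be found exactly, and whether it can be indifferent between acceptance and rejection. For every rational cost, the policy is shown to be a fixed stop-loss rule outside a finite set of states. Its value is then the integral of an algebraic function, and for rational discount factors the whole policy can be computed exactly. Indifference is ruled out in a range of cases by proving that this integral is transcendental. In particular, the Gittins index of a Bernoulli arm with uniform prior is irrational for every rational discount factor $\gamma\le 0.9$. For larger rational $\gamma$ that are not perfect powers, it is irrational apart from possible exceptions that can accumulate only at $1$.

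## 1 Introduction

A decision-maker with *selective labels* learns the outcomes only of the individuals it accepts. Wei [1] studied this problem for a homogeneous population with a beta prior on the success probability. Under discounting, it is optimal to accept while the posterior mean exceeds a threshold $c_n$, which rises toward the cost $c$ of acceptance as the number of observations $n$ grows. Wei approximates the thresholds by truncating the dynamic program. He also notes that no randomization is needed, and that early arrivals are judged more leniently.

The present paper asks two questions about this policy. Does it have an exact finite description? And can a threshold be hit exactly, so that an optimal policy may decide an individual's case by a coin toss? The questions are linked, since no amount of numerical precision can certify a tie.

Section 3.1 measures leniency by the cumulative loss that the policy tolerates. In these units the comparison in [1] is reversed: the tolerance increases with $n$, to a finite limit. Section 3.2 deduces that for rational $c$, the limiting rule becomes exactly optimal after finitely many observations. This gives a formula for the value and an exact algorithm. Section 3.3 uses the formula to exclude ties. One consequence is that the tabulated Gittins index $\approx0.7029$ of the uniform prior at $\gamma=0.9$ is irrational.

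**Other related work.** The model, extended to finite feature domains in [2], is the Bernoulli one-armed bandit [3, 4, 5]. Monotonicity of the index and of $c_n$ is established in [6, 7, 8], and a bonus of order $1/n$ is familiar from approximations to the index [5, 11]. Explicit solutions exist in special cases, notably for two-point priors, where the log-odds form a random walk [4, 10]. For beta priors, the available general methods truncate the state space [5, 8, 9], and Zhao and Frazier [8] describe its infinitude as preventing exact computation. Neither exact computability nor irrationality of the index appears to have been studied.

Several tools are borrowed. The limiting stopping problem is solved as in [12], and the generating function is found by the kernel method [13]. The arithmetic inputs are Wüstholz's analytic subgroup theorem [15, 16] and the algorithm of Sertöz, Ouaknine and Worrell [14]. The view of local heights as homomorphisms on semi-abelian varieties comes from [18, 20]. The zero count in Appendix A.4 is a discrete version of the Wronskian method of [22].

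## 2 Problem formulation

Individuals succeed independently with unknown probability $p$, and $q=1-p$. Acceptance earns $1-c$ on success and $-c$ on failure, where $0<c<1$. Rejection earns nothing and reveals nothing. Rewards are discounted by $\gamma\in(0,1)$.

In state $(a,b)$, the belief is $p\sim\mathrm{Beta}(a,b)$. Write $n=a+b$ and $\hat p=a/n$. The state is an *integer state* if $a$ and $b$ are positive integers, as is always the case under a uniform prior. The optimal value is $V^*=\max\{\tilde V,0\}$, where

$$\tilde V(n,\hat p)=\hat p-c+\gamma\Big[\hat p\,V^*\big(n+1,\tfrac{n\hat p+1}{n+1}\big)+(1-\hat p)\,V^*\big(n+1,\tfrac{n\hat p}{n+1}\big)\Big].\tag{1}$$

The policy $\Pi^*$ accepts when $\tilde V>0$. A state with $\tilde V=0$ is a *tie*.

By [1, Proposition 2], $V^*$ is non-decreasing and convex in $\hat p\in[0,1]$. The function $\tilde V(n,\cdot)$ is strictly increasing, and its zero is the threshold $c_n\in(0,c)$. The *Gittins index* of a state is the cost at which it is a tie. The index of the uniform prior $(1,1)$ is denoted by $c^*(\gamma)$.

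## 3 The exact solution

### 3.1 The loss allowance

Call $x=a-cn$ the *balance*. It is the total undiscounted reward so far, with the prior counted as observations. The policy $\Pi^*$ rejects exactly when $x\le-L_n$, where $L_n=n(c-c_n)$ is the *loss allowance*.

Near the threshold and for large $n$, the balance behaves like a random walk $X_i$ with steps $1-c$ and $-c$, taken with probabilities $c$ and $1-c$. Let $X_0=0$, let $T$ be independent of the walk with $\Pr(T\ge i)=\gamma^i$, and set

$$M=\max_{0\le i\le T}(-X_i),\qquad L=\mathbb E M.$$

**Proposition 1.** *The allowance satisfies $L_n<L_{n+1}<L$. Moreover,*

$$L-L_n\le\frac{L+1}{(1-\gamma)^2n},\qquad L^2\le\frac{c(1-c)\gamma}{2(1-\gamma)}.$$

The proof is in Appendix A.1.

### 3.2 Rational costs

From now on, $c=k/m$ in lowest terms and $l=m-k$. In an integer state, $-mx=kb-la$ is an integer, so the decision depends on $L_n$ only through $\lceil mL_n\rceil$. Since $L_n$ approaches $L$ from below, this ceiling is eventually constant. Define

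$$d=\lceil mL\rceil,\qquad N_0=\frac{m(L+1)}{(1-\gamma)^2(mL-d+1)}.$$

Proposition 1 gives $d-1<mL_n<d$ for $n>N_0$, which proves the following.

**Theorem 2.** *In integer states with $n>N_0$ there are no ties, and $\Pi^*$ rejects if and only if $kb-la\ge d$.*

To evaluate this rule, fix $p$. Consider a walk that starts at $h$, moves by $+l$ or $-k$ with probabilities $p$ and $q$, and first becomes non-positive at time $\tau$. Let $D_h=\mathbb E\sum_{i<\tau}\gamma^i$. Then $D_h=0$ for $h\le0$, and $D_h=1+\gamma pD_{h+l}+\gamma qD_{h-k}$ otherwise. Put

$$F(z)=\gamma pz^m-z^k+\gamma q,\qquad K(y)=-y^mF(1/y)=y^l-\gamma p-\gamma qy^m.$$

Summing the recursion gives, for $|y|<1$,

$$(1-y)K(y)\sum_{h\ge1}D_hy^{h-1}=y^l-\gamma p(1-y)\sum_{h=1}^lD_hy^{h-1}.$$

By Rouché's theorem, $F$ has $l$ roots outside the unit circle. Let $Z$ be the set of these roots, with multiplicity. The right-hand side has degree at most $l$, vanishes at their reciprocals, and equals $1$ at $y=1$. Therefore

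$$D_h=[y^{h-1}]\frac{\Psi_Z(y)}{(1-y)K(y)},\qquad \Psi_Z(y)=\prod_{z\in Z}\frac{1-zy}{1-z},\tag{2}$$

where $[y^i]$ extracts a Taylor coefficient.

At $p=c$ we have $(1-\gamma)D_h=\Pr(mM<h)$, so $\mathbb E\,y^{mM}=(1-\gamma)\Psi_Z(y)/K(y)$. Differentiating at $y=1$ yields

$$mL=\sum_{z\in Z}\frac1{z-1}\qquad(p=c).\tag{3}$$

For the two examples plotted in [1], where $c=0.8$, this gives $d=6$ at $\gamma=0.95$ and $d=14$ at $\gamma=0.99$.

Now fix an integer state $(a,b)$ and an integer $N>\max\{n,N_0\}$. Let $\kappa(a',b')$ count the outcome sequences from $(a,b)$ to $(a',b')$ along which $\Pi^*$ accepts in every state after the first, including the last. In particular $\kappa(a,b)=1$. Conditioning on $p$ and applying Theorem 2 from level $N$ onward gives the value.

**Proposition 3.** *With $\mathrm B$ the beta function, $\gamma^n\,\mathrm B(a,b)\,\tilde V=\int_0^1\omega_Z$, where*

$$\omega_Z=\frac{p-c}{pq}\Big[\sum_{a'+b'<N}\kappa(a',b')(\gamma p)^{a'}(\gamma q)^{b'}+\sum_{a'+b'=N}\kappa(a',b')(\gamma p)^{a'}(\gamma q)^{b'}D_{la'-kb'+d}\Big]dp.\tag{4}$$

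For example, if $c=1/2$ and $\gamma\le4/5$, then $d=1$ and the stop-loss rule is optimal from the start. The uniform prior has value

$$\frac{(1+\gamma)^2\log(1+\gamma)-(1-\gamma)^2\log(1-\gamma)-2\gamma}{8\gamma^2(1-\gamma)}.$$

For rational $\gamma$, the integral of (4) is a *1-period*: the integral of an algebraic function over $\overline{\mathbb Q}$ between algebraic endpoints. Equality of 1-periods is decidable [14, Corollary 1.0.13], and the sign of a non-zero one can be found numerically. The numbers $d$ and $N_0$ are computable from (3). Since (4) involves only decisions in later states, the finitely many states with $n\le N_0$ can be settled in decreasing order of $n$.

**Theorem 4.** *There is an algorithm that, given rational $c$ and $\gamma$, halts with a finite description of $\Pi^*$ on all integer states and a list of all ties among them. In particular, the Gittins index of an integer state can be compared exactly with any rational number.*

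### 3.3 Indifference

A transcendental number is not zero, so ties can be excluded through the arithmetic of (4). The relevant parameter of a state is

$$\nu=\Big\lfloor\frac{d-1+l-kb}{l}\Big\rfloor.$$

One has $\nu\in\{0,1\}$ exactly when $-(1-c)<L-cb\le1-c$. A *perfect power* below means a rational number raised to an integer exponent at least $2$.

**Theorem 5.** *Let $c$ and $\gamma$ be rational, and let $(a,b)$ be an integer state with $\tilde V\ge0$. Then $\tilde V$ is transcendental in each of the following cases:*

1. *$c>1/2$, $\nu\in\{0,1\}$, and either $\gamma>1/2$ or $m>6$;*
2. *$\nu\ge2$, $k-l\ge(\nu+2)^5$, and $\gamma$ is not a perfect power;*
3. *$c=1/2$.*

Case 3 shows that for $c=1/2$, the optimal action is unique in every integer state. Cases 1 and 2 allow arbitrarily large denominators, as an irrationality proof requires.

**Theorem 6.** *Let $\gamma$ be rational.*

1. *If $\gamma\le0.9$, then $c^*(\gamma)$ is irrational.*
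2. *If $\gamma>0.9$ is not a perfect power, then $c^*(\gamma)$ is either irrational or a fraction with denominator less than $3(1-\gamma)^{-4}$. For each $\varepsilon>0$, the second alternative occurs for at most finitely many such $\gamma\le1-\varepsilon$.*

The difficulty is that (4) lives on a curve that generally has positive genus, so its integral is not simply a combination of logarithms. The proof reduces to a differential on a line. Formulas (2) and (4) define $\omega_Z$ for *any* set $Z$ of $l$ roots of $F$. For a single root $z$, put

$$\eta=\sum_{Z\ni z}\omega_Z.$$

This is symmetric in the other roots, and $p=(z^k-\gamma)/(\gamma(z^m-1))$. Hence $\eta\in\mathbb Q(z)\,dz$.

**Lemma 1.** *Let $c>1/2$ and $\gamma$ be rational, and suppose $\tilde V$ is algebraic. Let $\beta^k=\gamma$ and $\zeta^m=1$. If $\beta\equiv\zeta$ at a place $v$ of $\overline{\mathbb Q}$ with residue characteristic greater than $m$, then*

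$$\operatorname{Res}_\beta\eta+\operatorname{Res}_\zeta\eta=0.$$

Lemma 1 is proven in Appendix A.2, and Appendix A.3 computes $\operatorname{Res}_\beta\eta$. Appendix A.4 finds places at which the relation fails, proving Theorem 5. Theorem 6 is deduced in Appendix A.5.

## 4 Discussion

With rational parameters, the optimal policy can be published and audited as one integer and a finite table. The result also qualifies the "sequence unfairness" raised in [1]. Later individuals face a stricter test on the observed success rate, but a looser one on accumulated losses. After finitely many observations, they all face the same test on losses.

The question of ties is not fully settled. Theorem 6 leaves possible exceptions above $0.9$ and does not cover perfect powers there. Apart from $c=1/2$, Theorem 5 does not treat $c<1/2$ or states with $\nu<0$. Theorem 4 decides any particular instance, but no bound on its running time is claimed.

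## A Proofs

### A.1 Proof of Proposition 1

For $x\in[-cn,(1-c)n]$, let $\tilde W_n(x)=n\tilde V(n,c+x/n)$ and $W_n=\tilde W_n^+$. Recursion (1) becomes $\tilde W_n=x+\gamma P_nW_{n+1}$, where

$$P_nf(x)=\frac{cn+x}{n+1}f(x+1-c)+\frac{(1-c)n-x}{n+1}f(x-c)=P_\infty f(x)-\frac{\Lambda f(x)}{n+1}.$$

Here $P_\infty f(x)=\mathbb Ef(x+X_1)$, and with $x_0=x-c$,

$$\Lambda f(x)=f(x_0)-x_0\big[f(x_0+1)-f(x_0)\big].$$

The weights in $P_n$ are non-negative and sum to less than $1$.

If $f\ge x^+/(1-\gamma)$ and the chord slopes of $f$ lie in $[0,1/(1-\gamma)]$, then $\Lambda f\ge0$. Each $W_n$ has these properties. The lower bound comes from always accepting or always rejecting. The slope bounds follow from monotonicity, convexity, and equality in the lower bound at $\hat p=1$.

**Monotonicity.** It follows that $P_nW_{n+2}\le P_{n+1}W_{n+2}$. Thus $\epsilon_n=\sup(\tilde W_n-\tilde W_{n+1})^+$ satisfies $\epsilon_n\le\gamma\epsilon_{n+1}$. Since $\epsilon_n=O(n)$, it is zero. At $x=-L_n<0$, this gives

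$$0\le x+\gamma P_nW_{n+2}(x)=\tilde W_{n+1}(x)-\frac{\gamma\,\Lambda W_{n+2}(x)}{(n+1)(n+2)}.$$

The inequality shows that $W_{n+2}$ does not vanish at both $x_0$ and $x_0+1$. As $x_0<0$, we get $\Lambda W_{n+2}(x)>0$. Hence $\tilde W_{n+1}(-L_n)>0$, so $L_n<L_{n+1}$.

**The limit.** Let $U(x)=\mathbb E(M-x-L)^+$. With probability $1-\gamma$ we have $T=0$ and $M=0$. Otherwise $M$ is distributed as $(M'-X_1)^+$, with $M'$ an independent copy of $M$. So $U\ge\gamma P_\infty U$, with equality for $x\ge-L$. Also $U\ge-x$, with equality for $x\le-L$. Consequently

$$W_\infty(x)=\frac{x+U(x)}{1-\gamma}=\frac{\mathbb E(x+L-M)^+}{1-\gamma}$$

is the positive part of $\tilde W_\infty=x+\gamma P_\infty W_\infty$. The function $\tilde W_\infty$ vanishes at $-L$ and has slopes at least $1$.

For $f(x)=(x-y)^+$ with $y\ge-L$, direct evaluation gives $\Lambda f\le L+1$. With the criterion above, $0\le\Lambda W_\infty\le(L+1)/(1-\gamma)$. Iterating

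$$\tilde W_\infty-\tilde W_n=\frac{\gamma\,\Lambda W_\infty}{n+1}+\gamma P_n(W_\infty-W_{n+1})$$

as before yields $0\le\tilde W_\infty-\tilde W_n\le(L+1)/((1-\gamma)^2n)$. Evaluating at $-L_n$ gives the same bounds for $L-L_n$.

**The bound on $L$.** By the Wiener–Hopf factorization, $-X_T=M-M''$, where $M''$ is independent of $M$ and distributed as $\max_{i\le T}X_i$. Both have mean $L$. Each is a sum of i.i.d. ladder heights, whose number is geometric on $\{0,1,\dots\}$, so each has variance at least $L^2$. Therefore $2L^2\le\operatorname{Var}X_T=c(1-c)\gamma/(1-\gamma)$. ∎

### A.2 Proof of Lemma 1

**Step 1: the curve.** Let $O$ be the valuation ring of the completion at $v$ of a sufficiently large number field. Regard

$$F=\gamma p(z^m-1)-(z^k-\gamma)$$

as a pencil of binary forms of degree $m$. Let $\mathcal C\subset\mathbb P^1\times\mathbb P^l\times\mathbb P^k$ be the $O$-scheme of triples $(p,F_1,F_2)$ with $F_1F_2$ proportional to $F$. Multiplication of binary forms is finite and flat, and is étale where the factors are coprime. The same therefore holds for $\mathcal C\to\mathbb P^1$.

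Modulo $v$, the number $\zeta$ is a root of $F$ for every $p$. We claim that the Galois group of $F$ over $\overline{\mathbb F}(p)$, with $\overline{\mathbb F}$ the closure of the residue field, is the full symmetric group on the other $m-1$ roots.

Substitute $z=\zeta z'$. The equation becomes $pz'^l+qz'^{-k}=1$. Its roots are distinct, since $z'=1$ is simple and the remaining factor is irreducible of degree below the characteristic. As $\gcd(k,l)=1$, the map $u=pz'^l$ identifies them with the roots of

$$u^k(1-u)^l=t,\qquad t=p^kq^l.$$

The group of this equation over $\overline{\mathbb F}(t)$ is transitive. Tame inertia at $t=0$ supplies an element with two cycles, of lengths $k$ and $l$. The remaining finite critical point, $u=k/m$, supplies a transposition.

The group is also primitive. If a block meets both cycles, the number of blocks divides $k$ and $l$; otherwise the block size does. A primitive group containing a transposition is $S_m$. The stabilizer of the root $u=p$ is thus $S_{m-1}$, proving the claim.

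The special fibre of $\mathcal C$ therefore has exactly two components, both of multiplicity one. They are $Y_1$, on which $F_1(\zeta)=0$, and $Y_2$, on which $F_2(\zeta)=0$. In characteristic zero, the group of $F$ is transitive and contains the group of its reduction, so it is $S_m$. Hence the normalization $C$ of the generic fibre is geometrically connected.

Taking $Z$ to be the roots of $F_1$ makes $\omega_Z$ a differential $\omega$ on $C$. The integral in Proposition 3 runs between two points:

- $P$, where $p=0$, all roots of $F_1$ are at infinity, and $F_2=z^k-\gamma$;
- $Q$, where $p=1$, $F_1=\gamma z^l-1$, and $F_2=z^k$.

Since $\gamma\zeta^l\equiv\zeta^m=1$, these reduce to smooth points of the fibre lying on $Y_2$ and $Y_1$ respectively.

Let $\Sigma$ be the set of points over $p=0,\infty$ other than $P$. Because $F(1)=\gamma-1\ne0$, the coefficients of $\Psi_Z$ are regular over finite $p$. The integrand is bounded near $P$. So all poles of $\omega$ lie in $\Sigma$.

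At $p=0$ and $p=\infty$, the root $\zeta$ of the reduced form is simple. Each point of $\Sigma$ therefore reduces to exactly one of $Y_1,Y_2$, and none has the same reduction as $P$ or $Q$. Let $\Sigma_1$ consist of those reducing to $Y_1$. Summing residues over branches gives

$$\sum_{S\in\Sigma_1}\operatorname{Res}_S\omega=\operatorname{Res}_\beta\eta+\operatorname{Res}_\zeta\eta.\tag{5}$$

**Step 2: the analytic subgroup theorem.** We use the theorem in the following form [15, 16]. Let $G$ be a connected commutative algebraic group over $\overline{\mathbb Q}$, and let $\mathbf u\in\operatorname{Lie}G(\mathbb C)$ have algebraic exponential. Then there is a connected algebraic subgroup $\mathcal H$ over $\overline{\mathbb Q}$, with $\mathbf u\in\operatorname{Lie}\mathcal H(\mathbb C)$, such that every invariant 1-form over $\overline{\mathbb Q}$ that annihilates $\mathbf u$ vanishes on $\mathcal H$.

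Let $J$ be a generalized Jacobian of $C$ whose modulus has support $\Sigma$ and is large enough for $\omega$ to come from an invariant form [17, Chapter V]. Its maximal torus is $\mathbb T=\mathbb G_m^\Sigma/\mathbb G_m$. The characters of $\mathbb T$ are the degree-zero divisors on $\Sigma$. Up to sign, $\omega$ restricts on $\mathbb T$ to $\sum_S(\operatorname{Res}_S\omega)\,dt_S/t_S$.

The path of integration defines a logarithm of $[Q-P]\in J$. Apply the theorem to $G=\mathbb G_a\times J$, with $\mathbf u$ consisting of the algebraic number $\int\omega$ and this logarithm. If $t_0$ is the coordinate on $\mathbb G_a$, then $\omega-dt_0$ vanishes on $\mathcal H$. So $\omega$ vanishes on the maximal torus $\mathbb T_{\mathcal H}\subset\mathbb T$. The residue divisor of $\omega$ is therefore a $\overline{\mathbb Q}$-linear combination of characters $D$ that are trivial on $\mathbb T_{\mathcal H}$.

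Fix such a $D$. Pushing out along $D$, and discarding the unipotent part, gives an extension $J_D$ of the Jacobian by $\mathbb G_m$. The image of $\mathcal H$ in $J_D$ is an abelian variety, because the toric and unipotent parts of $\mathcal H$ map trivially. It contains $[Q-P]$.

Néron's local symbol $\langle\,\cdot\,,D\rangle_v$ is a continuous homomorphism from the points of $J_D$ over the local field to $\mathbb R$ [18, 19]. It vanishes on compact subgroups, so

$$\langle Q-P,D\rangle_v=0.\tag{6}$$

**Step 3: evaluating the symbol.** Take a regular model of $C$ that maps to $\mathcal C$ and is an isomorphism over the regular locus. Write its special fibre as $\sum m_\Gamma\Gamma$. Every component other than $Y_1,Y_2$ is contracted to a point of $\mathcal C$.

Choose a rational divisor $\Phi=\sum\phi(\Gamma)m_\Gamma\Gamma$ such that $\overline Q-\overline P+\Phi$ has zero intersection with every component; bars denote closures. Up to a non-zero constant, the symbol in (6) equals $(\overline Q-\overline P+\Phi)\cdot\overline D$ [19, §3]. By Step 1, this is $\sum_SD_S\,\phi(\Gamma_S)$, where $\Gamma_S$ is the component met by $\overline S$.

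Since the whole fibre has zero intersection with each component,

$$\Phi\cdot\Gamma=\sum_{\Gamma'\ne\Gamma}m_{\Gamma'}\,(\Gamma\cdot\Gamma')\,\big(\phi(\Gamma')-\phi(\Gamma)\big).$$

Thus $\phi$ is harmonic on the connected dual graph, except at $Y_1$ and $Y_2$. Components contracted to a point that lies on only one $Y_i$ meet only each other and $Y_i$. By the maximum principle, $\phi=\phi(Y_i)$ on them.

Moreover $\phi(Y_1)\ne\phi(Y_2)$. Otherwise $\phi$ would be constant, contradicting $\Phi\cdot Y_1=-1$. Since $D$ has degree zero, (6) now says that $\sum_{S\in\Sigma_1}D_S=0$. By linearity the same holds for the residue divisor, and (5) completes the proof. ∎

### A.3 The residue at $z=\beta$

Assume $k>l$, $\nu\ge0$ and $\tilde V\ge0$.

**Step 1: the polar part.** Let $\Psi_{Z,g}=[y^g]\,\Psi_Z(y)/(1-y)$. This is $0$ for $g<0$ and $1$ for $g\ge l$. Insert

$$\frac1{K(y)}=-\sum_{i\ge0}(\gamma p)^{-i-1}y^{li}(1-\gamma qy^k)^i$$

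into (2) and (4). Each resulting monomial $(\gamma p)^{-j}(\gamma q)^\mu$ is multiplied by $\Psi_{Z,g}$ with $g=d-1+l-k\mu-lj$. It can depend on $Z$ only if $0\le g<l$, and it contributes a pole over $p=0$ only if $j\ge0$.

Accordingly, define $\nu_\mu$ and $g_\mu$ by

$$d-1+l-k\mu=l\nu_\mu+g_\mu,\qquad 0\le g_\mu<l.$$

Then $\nu_b=\nu$, and $\nu_\mu$ is strictly decreasing in $\mu$ because $k>l$. Modulo forms that are independent of $Z$ or regular over $p=0$,

$$\omega_Z\equiv\frac1m\Big(\frac kp-\frac lq\Big)\sum_{\mu\ge b,\ \nu_\mu\ge0}\alpha_\mu\,(\gamma p)^{-\nu_\mu}(\gamma q)^\mu\,\Psi_{Z,g_\mu}\,dp,\tag{7}$$

where

$$\alpha_\mu=\sum_{a'+b'=N}\kappa(a',b')(-1)^{\mu-b'}\binom{a'-1+\nu_\mu}{\mu-b'}.$$

By Proposition 1, a run of successes from $(a,b)$ is never stopped. Also, at most $N-a-b$ sequences reaching level $N$ have exactly one failure. Hence

$$\alpha_b=1,\qquad\text{and if }\nu_{b+1}=0,\quad\alpha_{b+1}\le(N-a-b)-(N-b-1)\le0.\tag{8}$$

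**Step 2: summing over $Z\ni z$.** For $0\le g<l$, let

$$w_g(r)=\binom{r+l-1}{g}\binom{k-1-r}{l-1-g},\qquad g+1-l\le r\le g+k-l.$$

This range of $k$ consecutive integers is the *window* of $g$, and $w_g>0$ on it. With $u=\gamma pz^l$, we claim that modulo $\mathbb Q[p]$,

$$(1-\gamma)\sum_{Z\ni z}\Psi_{Z,g}\equiv\sum_rw_g(r)\,z^r\,(\mathbf 1_{r\ge0}-u).\tag{9}$$

View the factor $(1-z'y)/(1-z')$ of each root $z'$ as the generating function of an independent trial with failure probability $1/(1-z')$. This is legitimate because the identities involved are polynomial in these probabilities. Then $\Psi_{Z,g}$ is the probability of at most $g$ successes in $Z$. The total number of successes has generating function $K(y)/(1-\gamma)$.

Given $i$ successes in total, the number of sets $Z\ni z$ with at most $g$ successes depends only on the outcome of trial $z$. For $1\le i<m$, it is larger by $\binom{i-1}g\binom{m-1-i}{l-1-g}$ when that trial fails. To see this, swap its outcome with that of a fixed successful trial. The sets that cease to qualify are those that omit the latter trial and contain exactly $g$ other successes.

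The probability that trial $z$ fails and $i$ trials succeed is

$$[y^i]\frac{K(y)}{(1-\gamma)(1-zy)}=\frac{z^{i-l}(\mathbf 1_{i\ge l}-u)}{1-\gamma}.$$

Setting $r=i-l$ proves (9).

**Step 3: expanding at $\beta$.** The equation $F=0$ reads $z^k(1-u)=\gamma q$. Near $z=\beta$, therefore,

$$z=\beta q^{1/k}(1-u)^{-1/k},\qquad u=\xi(1-u)^{-l/k},\qquad \xi=\gamma p\,\beta^lq^{l/k}.$$

Define $A_j(r)$ by

$$\sum_jA_j(r)\,\xi^j=\begin{cases}(1-u)^{1-r/k},&r\ge0,\\-\xi(1-u)^{-(r+l)/k},&r<0.\end{cases}$$

Then $z^r(\mathbf 1_{r\ge0}-u)=\beta^rq^{r/k}\sum_jA_j(r)\xi^j$. Since $u=\xi+O(\xi^2)$, we have:

- For $r\ge0$, $A_j$ is a polynomial in $r$ with leading term $(r/k)^j/j!$.
- For $r<0$, $A_j$ is a polynomial in $r$ of degree less than $j$.
- On every window, $A_0=\mathbf 1_{r\ge0}$ and $A_1<0$.

Finally, let

$$\lambda_i(x)=\operatorname{Res}_{p=0}\;p^{-i}q^x\Big(\frac kp-\frac lq\Big)dp=(-1)^i\Big[k\binom xi+l\binom{x-1}{i-1}\Big].$$

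Combining (7) and (9), $m(1-\gamma)\operatorname{Res}_\beta\eta$ equals a rational number independent of $\beta$ plus

$$R(\beta)=\sum_\mu\alpha_\mu\sum_{j=0}^{\nu_\mu}\sum_rw_{g_\mu}(r)\,A_j(r)\,\lambda_{\nu_\mu-j}\Big(\mu+\frac{r+lj}k\Big)\,\gamma^{\mu-\nu_\mu+j}\,\beta^{r+lj}.\tag{10}$$

Using $\beta^k=\gamma$, write $R(\beta)=\sum_{e=0}^{k-1}R_e\beta^e$ with $R_e\in\mathbb Q$.

### A.4 Proof of Theorem 5

In cases 1 and 2, suppose that $\tilde V$ is algebraic. Let $\beta_0=\gamma^{1/k}>0$. Write $k=k_0k_1$ and $\gamma=\gamma_0^{k_0}$, with $\gamma_0$ a positive rational and $k_0$ as large as possible. Then $x^{k_1}-\gamma_0$ is the minimal polynomial of $\beta_0$.

**Choice of places.** Zsigmondy's theorem [21] states that for rational $\gamma_0\in(0,1)$ and $i\ge3$, there is a prime modulo which $\gamma_0$ has order exactly $i$, unless $(\gamma_0,i)=(1/2,6)$. Apply it with $i=m$ and $i=mk_0$. The hypotheses exclude the exception.

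For either choice, the prime exceeds $m$ and $\gamma$ has order $m$ modulo it. At a place above it, there are thus a primitive $m$th root of unity $\zeta$ and a $k$th root $\beta$ of $\gamma$ with $\beta\equiv\zeta$, and Lemma 1 applies. The number $\beta^{k_1}/\gamma_0$ is a $k_0$th root of unity. Comparing orders modulo the place shows that it equals $1$ if and only if $i=m$.

The choice $i=m$ therefore gives, after Galois conjugation,

$$\operatorname{Res}_{\beta_0}\eta=-\operatorname{Res}_{\zeta_0}\eta$$

for some primitive $\zeta_0$. There are now two possibilities.

**(A) $k_0>1$.** Take the relation for $i=mk_0$ and conjugate its root of unity to $\zeta_0$. This shows that $R(\beta)=R(\beta_0)$ for some $\beta\ne\beta_0$.

**(B) $k_0=1$.** Here $R(\beta_0)\in\mathbb Q(\beta_0)\cap\mathbb Q(\zeta_0)$. A subfield of index $j$ in $\mathbb Q(\beta_0)$ contains the norm $\pm\beta_0^j$, so it equals $\mathbb Q(\beta_0^j)$. It is normal over $\mathbb Q$ only if its degree is at most $2$. Hence

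$$R_e=0\quad\text{for }e\notin\{0,k/2\}.\tag{11}$$

Also $R_1=0$ when $k=2$, since then $m=3$ and $\mathbb Q(\zeta_0)\cap\mathbb R=\mathbb Q$.

**Case 1.** Note that $\lambda_0=k$ and $\lambda_1(x)=-(kx+l)$.

If $\nu=0$, every term of (10) has a non-negative coefficient, and the term $r=1$ gives $R_1>0$.

If $\nu=1$, every term with $\mu=b$ has a non-positive coefficient. Those with $j=1$ are negative and cover all residues modulo $k$. The only other possible terms have $\mu=b+1$ and $\nu_{b+1}=0$, and these are non-positive by (8).

In both situations, the $R_e$ share a weak sign and $R_1\ne0$. This contradicts (B). It also implies $\operatorname{Re}R(\beta)\ne R(\beta_0)$ for every $\beta\ne\beta_0$, which contradicts (A).

**Case 2.** Now $k_0=1$, so (11) holds. Consider the integers $E$ with $l\nu\le E\le l\nu+k-l$. For each pair $(\mu,j)$, there is one integer $i=i_{\mu j}$ for which $r=E-lj+ki$ lies in the window of $g_\mu$. Up to a power of $\gamma$, the coefficient $R_{E\bmod k}$ equals

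$$f(E)=\sum_{\mu,j}\alpha_\mu\,w_{g_\mu}(r)\,A_j(r)\,\lambda_{\nu_\mu-j}(\mu+i+E/k)\,\gamma^{\mu-\nu_\mu+j+i}.\tag{12}$$

The sum has at most $s=(\nu+1)(\nu+2)/2$ terms.

As $E$ increases, an integer $i_{\mu j}$ or an indicator $\mathbf 1_{r\ge0}$ can change only on reaching $E\equiv d-lj'$ or $E\equiv lj'\pmod k$, with $0\le j'\le\nu$. Cut the range before each such point; one of them is its left endpoint. Then delete the at most two points with $2E\equiv0\pmod k$. At most $2\nu+4$ intervals remain, so one of them, $I$, has

$$|I|\ge\frac{k-l-1}{2\nu+4}.\tag{13}$$

On $I$, formula (12) is a single polynomial $f$ in $E$, and it vanishes there by (11).

*The polynomial $f$ is not zero.* Only terms with $\mu=b$ and $r\ge0$ reach degree $l-1+\nu$. The coefficient of that degree is a non-zero multiple of

$$\sum_{j:\ r\ge0}(-1)^{\nu-j}\binom\nu j\gamma^{\,j+i_{bj}}.$$

The exponents increase strictly with $j$. The term $j=\nu$ is present, because $0\le E-l\nu\le k-l$. Up to a power of $\gamma$, the sum is thus a monic integer polynomial in $\gamma$, and it cannot vanish at a rational number in $(0,1)$.

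*The polynomial $f$ has few consecutive zeros.* Choose a maximal linearly independent family $f_1,\dots,f_{s'}$ among the terms of (12). The determinant

$$\Delta(E)=\det\big(f_h(E+j)\big)_{1\le h\le s',\ 0\le j<s'}$$

is a non-zero polynomial. Indeed, after passing to a basis with distinct degrees and replacing shifts by finite differences, its leading coefficient is a non-zero multiple of the Vandermonde determinant of the degrees. Since $f$ is a non-trivial combination of the $f_h$, the determinant vanishes at $|I|-s'+1$ or more points of $I$.

Each $f_h$ is a polynomial of degree at most $\nu$ times a shift of some $w_g$, which is non-zero on $I$. Furthermore,

$$\frac{w_g(r+1)}{w_g(r)}=\frac{(r+l)(k-l+g-r)}{(r+l-g)(k-1-r)}.$$

Divide each row of the determinant by its factor $w_g$ and clear denominators. The result is a non-zero polynomial of degree at most $s'(\nu+2s'-2)$ that vanishes at the same points. Hence

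$$|I|<s(\nu+2s)<\tfrac12(\nu+1)(\nu+2)^3.$$

With (13), this gives $k-l<(\nu+2)^5$, a contradiction.

**Case 3.** Here $k=l=1$. Let $z$ be the root of $F$ inside the unit circle. Then $D_h=(1-z^h)/(1-\gamma)$ and $p=(\gamma-z)/(\gamma(1-z^2))$. With $u=\gamma pz$, we have $1-u=\gamma q/z$. By (4), $\tilde V$ is a rational number plus a non-zero rational multiple of $\int_{z=0}^{\gamma}\omega'$, where

$$\omega'=\sum_{a'+b'=N}\kappa(a',b')\,u^{a'-1}(1-u)^{b'-1}z^d\,(1-2u)\,du.$$

The run of successes contributes a non-zero term. The form $\omega'$ is a polynomial in $p$ and $z$ times $dp$, so its only finite poles are $z=\pm1$. Its integral is a rational number plus

$$\rho_1\log(1-\gamma)+\rho_{-1}\log(1+\gamma),$$

where the residues $\rho_{\pm1}$ are rational.

The two logarithms are linearly independent over $\mathbb Q$. A prime dividing the denominator of $\gamma$ would force any relation to have opposite coefficients, and then $1-\gamma=1+\gamma$. By the Hermite–Lindemann theorem, it therefore suffices to show $\rho_1\ne0$.

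The variables satisfy $(1-u)z^2-\gamma z+u=0$. On the real interval where $4u(1-u)\ge\gamma^2$, the solutions are

$$z=\sqrt{\frac u{1-u}}\;e^{\pm \mathrm i\theta},\qquad\cos\theta=\frac{\gamma}{2\sqrt{u(1-u)}}.$$

They trace a closed curve in the right half-plane that winds once around $1$. So $\rho_1$ is a non-zero multiple of

$$\sum\kappa(a',b')\int\big(u(1-u)\big)^{N/2-1}\Big(\frac u{1-u}\Big)^{(a'-b'+d)/2}\sin(d\theta)\,(1-2u)\,du.$$

We have $\theta\le\arccos\gamma\le\frac\pi2\sqrt{1-\gamma}$, and Proposition 1 gives $d<1+\sqrt{\gamma/(2(1-\gamma))}$. So the product $d\theta$ is less than $\pi$, and the sine is positive in the interior. Every contributing state has $a'-b'+d\ge1$. Pairing $u$ with $1-u$ then shows that each integral is negative. Hence $\rho_1\ne0$. ∎

### A.5 Proof of Theorem 6

Write $c=c^*(\gamma)>1/2$ and $H=1/(1-\gamma)$. Three facts about the index are needed.

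First, $c^*$ is strictly increasing. Let $\gamma<\gamma'$. At cost $c^*(\gamma)$, accept once and then follow the $\gamma$-optimal policy, but stop before each later individual with probability $1-\gamma/\gamma'$. Under discount $\gamma'$ this earns zero. It sometimes stops in states with $\hat p>c$, so it can be strictly improved. Thus $c^*(\gamma')>c^*(\gamma)$.

Second, accepting until the first failure earns $\sum_i\gamma^i\big(\frac1{i+2}-\frac c{i+1}\big)$. This gives $c\ge1/\gamma-1/\log H$, which exceeds $2/3$ at $\gamma=8/9$. Hence $c>2/3$ for all $\gamma\ge8/9$.

Third, revealing $p$ after the first outcome can only help, so $0\le\frac12-c+\frac{\gamma(1-c)^2}{2(1-\gamma)}$. This rearranges to

$$\frac c{1-c}\le\sqrt H.\tag{14}$$

Now suppose $c=k/m$ is rational. The state $(1,1)$ has $\tilde V=0$, so no case of Theorem 5 can apply to it. Proposition 1 gives $L>L_2=2c-1$, and therefore $\nu\ge0$.

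**Part 1.** If $\gamma\le8/9$, Proposition 1 gives $L^2\le\frac14\cdot\frac82=1$. If $8/9<\gamma\le0.9$, then $c>2/3$ and $L^2\le\frac29\cdot\frac92=1$. Thus $L\le1$, which means $\nu\le1$. If $\gamma\le1/2$, then (14) gives $1/2<c<3/5$, so $m>6$. Case 1 of Theorem 5 therefore applies, a contradiction.

**Part 2.** By Proposition 1 and (14),

$$\nu<\frac L{1-c}\le\frac{H^{3/4}}{\sqrt2}.$$

Since $H>10$, we get $\nu+2<1.07\,H^{3/4}$ and hence $(\nu+2)^5<H^4$. Cases 1 and 2 of Theorem 5 force $\nu\ge2$ and $k-l<(\nu+2)^5$. As $c>2/3$,

$$m<3(k-l)<3H^4.$$

For $\gamma\le1-\varepsilon$, this leaves finitely many fractions. By strict monotonicity, each equals $c^*(\gamma)$ for at most one $\gamma$. ∎
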